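# Multi-Task Averaging in Subquadratic Time and the Cost of the Kernel Trick

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task averaging improves the estimates of $B$ high-dimensional means by letting similar tasks share their data. Existing methods discover the similarities by comparing all $B^2$ pairs of tasks. We ask whether this is necessary, and show that it is not. For every configuration of the means, the oracle error bound can be attained with leading constant one and relative remainder $\varepsilon$ in time $B^{2\omega/3+\eta}\,d\,\mathrm{poly}(1/\varepsilon)$, where $\omega$ is the matrix multiplication exponent, once the dimension $d$ exceeds $\mathrm{poly}(1/\varepsilon)\log B$. A slower but still subquadratic version almost reaches the detection radius of the pairwise tests. Any exponent below $2\omega/3$ would give a faster algorithm for the light bulb problem. For kernel mean embeddings, the speed-up is available through random features and is provably impossible with kernel evaluations alone.

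## 1 INTRODUCTION

When many means are estimated at once, each estimate can borrow from the others. We use the model of Marienwald, Fermanian and Blanchard (2021), hereafter MFB. There are $B\ge2$ distributions, called *tasks*, with means $\mu_1,\dots,\mu_B$ in $\mathbb R^d$ or in a Hilbert space. Each task independently provides a *bag* of $N$ i.i.d. points, whose average $Y_i$ is the *naive estimator*. We write
$$\xi_i=Y_i-\mu_i,\qquad \Delta_{ij}=\|\mu_i-\mu_j\|,$$
and let $\bar\sigma^2$ be a known bound on $\max_i\mathbb E\|\xi_i\|^2$. In the isotropic Gaussian setting, denoted (GI), the tasks are $\mathrm{Normal}(\mu_i,I_d)$ and $\bar\sigma^2=d/N$.

MFB test every pair of tasks for similarity and then shrink towards the detected neighbors. Under (GI) their estimator is
$$\gamma_iY_i+\frac{1-\gamma_i}{|\mathcal V_i|}\sum_{j\in\mathcal V_i}Y_j,\qquad \mathcal V_i=\{j:\|Y_i-Y_j\|^2\le\zeta\bar\sigma^2\}.\tag{1}$$
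Shrinking towards $V$ other tasks with $\Delta_{ij}^2\le\tau\bar\sigma^2$ brings the mean squared error down to at most $F(\tau,V)\bar\sigma^2$, where
$$F(\tau,V)=\frac{\tau V+1}{(1+\tau)V+1}.\tag{2}$$
The tests remain reliable down to $\tau\asymp\sqrt{(\log B)/d}$, so the gain in high dimension can be large.

The method is intended for large databases, with one bag per individual, say. In such a database a task may have a hundred useful neighbors among millions of candidates, and the $B^2$ tests dominate the cost. This leads to our question: *can the full statistical gain be obtained without looking at most pairs of tasks?*

The answer is yes. We attain (2) in time $B^{2\omega/3+\eta}$ for any $\eta>0$, up to factors depending on the dimension and the accuracy. The exponent $2\omega/3$ is below $1.582$ because $\omega<2.372$ (Alman et al., 2025). It is at most $3/2$ under the recently announced bound $\omega\le9/4$ (OpenAI, 2026). Three lower bounds complement this result:

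- Lowering the exponent would improve the best known algorithms for the light bulb problem, even if one asks only for a weak guarantee on the averaged error.
- Computing the estimator (1), even approximately, is as hard as the exact closest pair problem.
- A procedure that only evaluates a kernel on pairs of sample points needs $B^{2-o(1)}$ evaluations. This bound is unconditional.

### 1.1 Relation to Previous Work

Multi-task averaging goes back to Feldman et al. (2014). The closest work after MFB is Blanchard, Fermanian and Marienwald (2024). They show that (2) is asymptotically minimax, allow unequal bags and covariances, and approach the oracle either by testing or by minimizing a penalized risk estimate over convex weights. Our criterion is a signed version of theirs. Fermanian et al. (2026) apply this line of work to federated learning. In these methods each target is compared with every other task. We know of no earlier subquadratic method with a comparable guarantee.

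On the algorithmic side, G. Valiant (2015) found that a few weakly correlated pairs can be detected among nearly orthogonal vectors with a running time exponent that does not depend on the correlation. Karppa et al. (2018) lowered this exponent to $2\omega/3$; see also Alman (2019). We use their amplification and compression, together with hashing and decoding in the manner of Pagh (2013). Their listing time depends on the number of correlated pairs, which in our problem may be of order $B^2$. We deal with this by random sampling in the spirit of Clarkson (1995). The resulting search problem is the unsigned inner product join of Ahle et al. (2016).

Similarity search was used to accelerate greedy coordinate descent by Dhillon et al. (2011). Pensia (2024) used fast correlation detection for robust sparse mean estimation. The form of our oracle inequality is familiar from the Lasso (Massart and Meynet, 2011).

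Section 2 describes the method. Section 3 gives its guarantees, first in general and then for Gaussian data and for kernel mean embeddings (KME). Section 4 contains the lower bounds. All proofs are in the appendices.

## 2 METHOD

Throughout, running time counts arithmetic operations, comparisons, elementary functions and draws from standard distributions. We do not analyze rounding errors.

### 2.1 Overview of the Approach

A first idea is to feed (1) with approximate nearest neighbors. However, observed squared distances are close to $2\bar\sigma^2+\Delta_{ij}^2$. Resolving $\Delta_{ij}^2$ to within $\varepsilon\bar\sigma^2$ therefore calls for an approximation factor $1+O(\varepsilon)$. The algorithms of Andoni and Razenshteyn (2015) and Alman et al. (2016) then take time $B^{2-\Theta(\varepsilon)}$ and roughly $B^{2-\varepsilon^{1/3}}$, respectively. Their advantage disappears precisely when the statistical gain becomes large.

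We therefore do not try to find the neighbors. Instead we keep a current estimate of $\mu_i$ and ask whether moving it parallel to some $Y_j-Y_i$ would reduce its error. If the estimate is worse than the oracle by $\varepsilon\bar\sigma^2$, convexity guarantees a direction with slope of order $\varepsilon$. To make progress, however, *any* direction whose slope exceeds the noise level will do, whatever its sign and whether or not $j$ is a neighbor.

In high dimension the noise level can be as small as $\varepsilon^b$ with $b>1$. A search that seemed to require a factor $1+O(\varepsilon)$ can thus afford to lose a factor $\varepsilon^{1-b}$. This gap is what fast correlation search needs.

### 2.2 Proposed Approach

The inputs are the vectors $Y_i\in\mathbb R^d$, an accuracy $\varepsilon$, and numbers $\hat s_i^2$ approximating $\|\xi_i\|^2$. Rescale so that $\bar\sigma=1$. For real weights $w=(w_j)_{j\ne i}$ define
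$$u_i(w)=\sum_{j\ne i}w_j(Y_j-Y_i),\qquad \ell_{ij}=1+\|Y_j-Y_i\|,\qquad |w|_i=\sum_{j\ne i}\ell_{ij}|w_j|.$$
For a parameter $\lambda>0$, fixed in Appendix A, the criterion and the slopes are
$$J_i(w)=\|u_i(w)\|^2-2\hat s_i^2\sum_{j\neq i} w_j+4\lambda|w|_i,\qquad g_{ij}(w)=\langle u_i(w),Y_j-Y_i\rangle-\hat s_i^2 .$$

Initially every task is active and has weights $w^{(i)}=0$. Write $g_{ij}=g_{ij}(w^{(i)})$. The following round is repeated until no task is active.

1. **Search.** For each active $i$, return either nothing or an index $j\ne i$ with $|g_{ij}|\ge3\lambda\ell_{ij}$. An index must be returned if some $j\ne i$ has $\ell_{ij}\le5/\varepsilon$ and $|g_{ij}|\ge\varepsilon\ell_{ij}/16$.
2. **Update.** If $j$ was returned, subtract $\operatorname{sign}(g_{ij})\lambda/\ell_{ij}$ from $w^{(i)}_j$. Then multiply $w^{(i)}$ by a factor $s\in[0,1]$ minimizing $J_i(sw^{(i)})$.
3. **Stop.** If nothing was returned, task $i$ becomes inactive.

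The output is $\tilde\mu_i=Y_i+u_i(w^{(i)})$. The search is carried out for all tasks together, as described in Appendices A and B.

## 3 THEORETICAL RESULTS

Let $E(\delta)$ be the event that, for all $i,j,k$,
$$\|\xi_i\|^2\le(1+\delta)\bar\sigma^2\quad\text{and}\quad \big|\|\xi_i\|^2-\hat s_i^2\big|\le\delta\bar\sigma^2,\tag{E1}$$
$$|\langle\xi_i,\xi_j\rangle|\le\delta\bar\sigma^2\quad\text{if }i\ne j,\tag{E2}$$
$$|\langle\xi_i,\mu_j-\mu_k\rangle|\le\delta\bar\sigma(\bar\sigma+\Delta_{jk}).\tag{E3}$$

Fix $\eta\in(0,1]$. The search can be tuned to either of two regimes, each with a time exponent $a$ and an accuracy exponent $b$:
$$\text{(I)}\quad a=2-\frac{\eta}{15},\ \ b=1+\eta;\qquad\qquad\text{(II)}\quad a=\frac{2\omega}{3}+\eta,\ \ b=\lceil3/\eta\rceil^{\lceil3/\eta\rceil-1}.$$

### 3.1 A General Result

**Theorem 1.** *In either regime there are constants $c,C>0$, depending only on $\eta$, with the following property. Let $\varepsilon,\alpha\in(0,1/2]$ and $\delta=c\varepsilon^b$. The procedure can be run in time*
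$$T(d)=C\,d\,B^{a}\big(\varepsilon^{-1}\log(e/\alpha)\big)^{C}.$$
*For any vectors satisfying $E(\delta)$, the following holds with probability at least $1-\alpha$ over the internal randomness. For all $i$ and all real weights $v$ supported on $\{j\ne i:\Delta_{ij}\le\bar\sigma/\varepsilon\}$,*
$$\|\tilde\mu_i-\mu_i\|^2\le\|Y_i+u_i(v)-\mu_i\|^2+\varepsilon\bar\sigma\sum_{j\ne i}|v_j|(\bar\sigma+\Delta_{ij}).\tag{3}$$
*Moreover, $\|w^{(i)}\|_1\le1/\delta$, and $w^{(i)}$ has at most $\delta^{-2}$ nonzero entries.*

Let $V_i(\tau)$ be the number of $j\neq i$ with $\Delta_{ij}^2\le\tau\bar\sigma^2$. Let $\mathcal N(\tau)$ be the covering number of the set of means by closed balls of radius $\sqrt\tau\bar\sigma/2$.

**Corollary 2.** *On the same event, simultaneously for all $i$ and all $\tau\ge0$,*
$$\|\tilde\mu_i-\mu_i\|^2\le\big(F(\tau,V_i(\tau))+3\varepsilon\big)\bar\sigma^2,\tag{4}$$
$$\frac1B\sum_{i=1}^B\|\tilde\mu_i-\mu_i\|^2\le\Big(\frac{\tau}{1+\tau}+\frac{\mathcal N(\tau)}{B}\frac1{1+\tau}+3\varepsilon\Big)\bar\sigma^2.\tag{5}$$

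**Discussion.**

- The leading terms of (4) and (5) are those that MFB obtain with independent tests. Here no sample splitting and no choice of $\tau$ are needed, and the means are arbitrary.
- Taking $v=0$ in (3) shows that, on this event, no task does worse than its naive estimator.
- The exponent $a$ does not depend on $\varepsilon$. The time is $dB^{a+o(1)}$ whenever $\varepsilon^{-1}\log(e/\alpha)=B^{o(1)}$.
- Suppose a bound $\mathcal N(\tau)\le\mathcal N\le\varepsilon B$ is known. One can then split the tasks arbitrarily into batches of size between $\lceil\mathcal N/\varepsilon\rceil$ and twice that number. Applying (5) to each batch gives the averaged factor $\tau/(1+\tau)+4\varepsilon$. Up to logarithms, $B^a$ is replaced by $B\mathcal N^{a-1}$ in the running time.

### 3.2 The Gaussian Setting

**Proposition 3.** *Assume (GI) and set $\hat s_i^2=d/N$. If $4\sqrt{\log(6B^3/\alpha)/d}\le\delta\le1$, then $E(\delta)$ has probability at least $1-\alpha$.*

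For large $d/\log(B/\alpha)$, the bounds (3)–(5) thus hold with probability $1-2\alpha$ and with $\varepsilon$ of order $(\log(B/\alpha)/d)^{1/(2b)}$. In regime (I) the exponent is $1/(2+2\eta)$, arbitrarily close to the exponent $1/2$ of the pairwise tests. In regime (II) the remainder decays more slowly. It still vanishes under the condition used by MFB, namely $\log B=o(d)$.

### 3.3 The Kernel Mean Embedding Framework

Now the points of bag $i$ are $\phi(Z^{(i)}_l)$, $l\le N$, where $\phi$ is the feature map of a kernel $k$ with $k(z,z)\le1$, and $N\ge2$. As in MFB, we assume that the covariance operators satisfy
$$d_{\rm eff}\|\Sigma_i\|_{\rm op}\le\operatorname{tr}\Sigma_i\le N\bar\sigma^2 .$$

We also assume that $k(z,z')=\mathbb E[\psi(z)\psi(z')]$ for a random function $\psi$ with $|\psi|\le\sqrt2$. This holds for continuous translation invariant kernels on Euclidean space, such as the Gaussian kernel (Rahimi and Recht, 2007). Drawing $\psi$, or evaluating $\psi$ or $k$, counts as one operation.

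We draw $\psi_1,\dots,\psi_D$ and run the procedure on the bag averages of $D^{-1/2}(\psi_1,\dots,\psi_D)$, with
$$\hat s_i^2=\frac1{N(N-1)}\sum_l\|\phi(Z^{(i)}_l)-Y_i\|^2.$$
The resulting weights are applied to the exact naive embeddings $Y_j$.

**Proposition 4.** *There is an absolute constant $C_1$ with the following property. Let $\delta$ be as in Theorem 1, and suppose that*
$$C_1\sqrt{\Big(\frac1{d_{\rm eff}}+\frac1{N\bar\sigma}\Big)\log\frac B\alpha}\le\delta,\qquad D=\Big\lceil C_1\bar\sigma^{-4}\delta^{-6}\log\frac B\alpha\Big\rceil .$$
*Then, with probability at least $1-3\alpha$, (4) and (5) hold in the kernel norm with $4\varepsilon$ in place of $3\varepsilon$. The running time is $T(D)+O(BN(N+D))$.*

The left side of the first condition has the same order as the detection radius of the kernel tests in MFB.

## 4 LOWER BOUNDS

The first two results are reductions, and they hold whatever the true complexity of the problems reduced from. We state them this way because some standard hypotheses of fine-grained complexity have recently been refuted (Alman and Vassilevska Williams, 2026).

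### 4.1 The Exponent

In the bipartite form of the *light bulb problem* (L. Valiant, 1988), one is given $x_1,\dots,x_n,y_1,\dots,y_n\in\{\pm1\}^d$. They are independent and uniform, except for a uniformly random pair $(i^*,j^*)$. For that pair, $y_{j^*}$ is obtained from $x_{i^*}$ by flipping each coordinate independently with probability $(1-\rho)/2$. The goal is to find the pair.

Karppa et al. (2018) solve this problem in time $n^{2\omega/3+\eta}\mathrm{poly}(1/\rho)$ and ask whether $2\omega/3$ can be lowered. We know of no such improvement.

**Theorem 5.** *Let $a\ge1$ and $c,C>0$. Suppose that an estimator runs in time $CB^ad^C$ in the model (GI) with $N=1$. Suppose also that, for all $B$, $d$ and all configurations with at most $\mathcal N$ distinct means, it satisfies with probability at least $0.9$*
$$\frac1B\sum_i\|\hat\mu_i-\mu_i\|^2\le C\Big(\frac{\mathcal N}B+\frac{\log B}d\Big)^{c}\bar\sigma^2.\tag{6}$$
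*Then the light bulb problem in some dimension $d=(\rho^{-1}\log n)^{O(1)}$ can be solved with probability $3/4$ in time $n^a(\rho^{-1}\log n)^{O(1)}$.*

By Corollary 2 and Proposition 3, the hypothesis holds for every $a>2\omega/3$. (When $(\log B)/d$ is not small, use the naive estimators.) Condition (6) is much weaker than what we achieve, since it concerns only the averaged error and exactly clustered means.

### 4.2 The Test-Based Estimator

**Proposition 6.** *Fix $\tau\in(0,1]$ and consider (1) with $\zeta\in[2+\tau/2,3]$ and $\gamma_i\in[0,1/2]$. Suppose that, for every configuration in (GI), all $B$ estimates can be computed to within $\bar\sigma/10$ with probability $0.9$ in time $T'(B,d)$. Then one can decide with probability $3/4$ whether $B$ given points of $\{0,1\}^m$ contain a pair within a given Hamming distance, in time $T'(B,d)+O(Bd)$ with $d=O(m^3\log B)$.*

These ranges contain the parameters of MFB when $d/\log B$ is large. A $B^{2-\Omega(1)}$ algorithm for this closest pair problem in polylogarithmic dimension would refute the Orthogonal Vectors hypothesis (Karthik and Manurangsi, 2019). Under that hypothesis the estimator (1) needs quadratic time, although its error guarantee does not.

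### 4.3 The Kernel Trick

Call a possibly randomized procedure *kernel-only* if it sees the data only through adaptively chosen values $k(Z^{(i)}_l,Z^{(j)}_{l'})$, and returns each estimate as a linear combination of the embedded sample points. The KME estimators of MFB are of this kind.

**Theorem 7.** *Let $k(z,z')=(1-|z-z'|)_+$ on $\mathbb R$, and let $8\le\mathcal N\le B$. Consider a kernel-only procedure making at most $B\mathcal N/64$ evaluations. There is a configuration with at most $\mathcal N$ distinct tasks, $d_{\rm eff}=2N-1$ and $\bar\sigma^2=(1-\frac1{2N})/N$, for which the expected fraction of tasks with $\|\hat\mu_i-\mu_i\|^2\ge\bar\sigma^2/8$ is at least $1/2$.*

Take $N=\lceil\log^3B\rceil$ and $\mathcal N=\lceil B/\log B\rceil$. Kernel-only procedures then need $\Omega(B^2/\log B)$ evaluations to reach an averaged error $o(\bar\sigma^2)$. For the same kernel and configurations, Proposition 4 reaches it in time $B^{2\omega/3+\eta+o(1)}$.

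## 5 CONCLUSION

The gain of multi-task averaging can be obtained without comparing all pairs of tasks, and without deciding which tasks are neighbors. High dimension helps computation as well as estimation, because it separates the slopes that must be found from the slopes that can be trusted.

Our results are asymptotic in nature. The constants and the powers of $1/\varepsilon$ are large, the algorithm relies on fast matrix multiplication, and we make no claim of practical speed. Two questions remain open. The first is whether the remainder $\sqrt{(\log B)/d}$ itself is attainable with a fixed exponent below $2$. The second is whether the weights can be kept nonnegative, so that every KME estimate is the embedding of a probability distribution.

## A Proof of Theorem 1 and Corollary 2

We take $\bar\sigma=1$.

### A.1 The descent

**Lemma A.1.** *Assume $E(\delta)$ with $6\delta=\lambda\le\varepsilon/16$, and assume that every search meets its specification. Then $\|u_i(w^{(i)})\|\le3$ and $|w^{(i)}|_i\le1/\lambda$ throughout, each task is updated at most $2/\lambda^2$ times, and the output satisfies (3).*

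*Proof.* Fix $i$. Since $\|\xi_j\|\le\sqrt2$ for all $j$, we have $\big|\|Y_j-Y_i\|-\Delta_{ij}\big|\le3$. Put
$$e_j=\langle\xi_i,Y_j-Y_i\rangle+\hat s_i^2=\langle\xi_i,\mu_j-\mu_i\rangle+\langle\xi_i,\xi_j\rangle+\hat s_i^2-\|\xi_i\|^2 .$$
By (E1)–(E3), $|e_j|\le\delta(3+\Delta_{ij})\le6\delta\ell_{ij}=\lambda\ell_{ij}$.

The true loss $\mathcal L(w)=\|\xi_i+u_i(w)\|^2$ has partial derivatives $2(g_{ij}(w)+e_j)$. It also satisfies
$$\mathcal L(w)-\|\xi_i\|^2=J_i(w)-4\lambda|w|_i+2\sum_jw_je_j\le J_i(w)-2\lambda|w|_i.\tag{7}$$

A coordinate step changes the quadratic part of $J_i$ by at most $-2|g_{ij}|\lambda/\ell_{ij}+\lambda^2\le-5\lambda^2$, and the penalty by at most $4\lambda^2$. Rescaling does not increase $J_i$. Each update therefore lowers $J_i$ by at least $\lambda^2$. Since $J_i(0)=0$ and $J_i\ge-2$ by (7), there are at most $2/\lambda^2$ updates.

Along the iterations, (7) gives $\mathcal L(w)+2\lambda|w|_i\le\|\xi_i\|^2\le2$. Hence $|w|_i\le1/\lambda$ and $\|u_i(w)\|\le2\sqrt2$.

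Let $w$ be the final weights. Because of the rescaling, the derivative of $s\mapsto J_i(sw)$ at $s=1$ is nonpositive; this is trivial if $w=0$. That is, $\sum_jw_jg_{ij}(w)+2\lambda|w|_i\le0$, so
$$\sum_jw_j(g_{ij}(w)+e_j)\le0 .$$

On the support of $v$ we have $\ell_{ij}\le4+\Delta_{ij}\le5/\varepsilon$. The last search returned nothing, so on this support $|g_{ij}(w)+e_j|\le\varepsilon\ell_{ij}/8$. By convexity,
$$\mathcal L(w)-\mathcal L(v)\le2\sum_j(w_j-v_j)(g_{ij}(w)+e_j)\le\frac\varepsilon4|v|_i\le\varepsilon\sum_j|v_j|(1+\Delta_{ij}).\qquad\square$$

### A.2 Localization

The means may be arbitrarily spread out, so we first group the tasks into bounded cells. We use the hash functions of Datar et al. (2004).

**Lemma A.2.** *Let $\kappa\in(0,1)$, $M=32/\kappa$, $R>0$ and $t\ge1$. In time $O(tdB^{1+\kappa}\log^2B)$ one can build $O(tB^\kappa)$ partitions of the tasks such that every cell lies within distance $MR$ of a reference member. With probability at least $1-B^2e^{-t}$, every pair with $\|Y_i-Y_j\|\le R$ shares a cell in some partition.*

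*Proof.* Put $W=8R/\kappa$ and $h(y)=\lfloor(\langle U,y\rangle+U')/W\rfloor$, where $U$ is standard Gaussian and $U'$ is uniform on $[0,W]$. Points at distance at most $R$ collide with probability at least $1-R/W\ge4^{-R/W}$. Points at distance above $2W$ collide with probability at most $1/2$.

Sort the tasks into buckets according to $\lceil3\log_2B\rceil\le4\log_2B$ independent copies of $h$. In each bucket choose a reference member, and turn the points farther than $4W=MR$ from it into singletons.

Fix a pair with $\|Y_i-Y_j\|\le R$. With probability at least $B^{-\kappa}-B^{-2}\ge B^{-\kappa}/2$, the bucket of $i$ contains $j$ and no point farther than $2W$ from $Y_i$. In that case the bucket is left intact. Repeating the construction $\lceil2tB^\kappa\rceil$ times proves the claim. $\square$

### A.3 Implementing the search

Let $a'<a$ and $c_1$ be as in Proposition B.1 below. Set
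$$\kappa=\frac{a-a'}2,\qquad\rho=\frac{\varepsilon}{448M},\qquad\lambda=c_1\rho^b,\qquad\delta=\frac\lambda6 .$$
Build the partitions of Lemma A.2 for each $R\in\{1,2,4,\dots\}$ with $R\le10/\varepsilon$.

Consider a cell at scale $R$ with reference point $Y_0$. For active $i$ and arbitrary $j$ in the cell, write $u_i=u_i(w^{(i)})$ and define
$$x_i=\frac17\Big(u_i,\ \frac{\langle u_i,Y_0-Y_i\rangle-\hat s_i^2}{MR}\Big),\qquad z_j=\frac12\Big(\frac{Y_j-Y_0}{MR},\ 1\Big).$$
Since $\|u_i\|\le3$ and $|\hat s_i^2|\le3$, these vectors lie in the unit ball of $\mathbb R^{d+1}$. They satisfy $\langle x_i,z_j\rangle=g_{ij}/(14MR)$.

To exclude $j=i$, split the cell according to one binary digit of the task index, and take the $x_i$ from one side and the $z_j$ from the other. Apply Proposition B.1 for every cell, every digit and both orientations, padding with zero vectors as needed.

This meets the specification of the search. Any returned pair has $|g_{ij}|\ge14MR\lambda\ge3\lambda\ell_{ij}$, because $\ell_{ij}\le3MR$ within a cell. Conversely, suppose that $\ell_{ij}\le5/\varepsilon$ and $|g_{ij}|\ge\varepsilon\ell_{ij}/16$. Choose $R$ with $R/2\le\ell_{ij}\le R$. Then $i$ and $j$ share a cell at scale $R$, they are separated by some digit, and $|\langle x_i,z_j\rangle|\ge\rho$. So an index is returned for $i$.

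There are at most $2\lambda^{-2}+1$ rounds, each using fresh randomness. Taking $t=C\log(B/(\varepsilon\alpha))$ makes the total failure probability at most $\alpha$. The cell sizes $n_1,n_2,\dots$ of a partition satisfy $\sum_l n_l^{a'}\le B^{a'}$. The total time is therefore $dB^{a'+\kappa}(t/\varepsilon)^{O(1)}\le T(d)$.

If a norm bound is violated or the time budget is exceeded, the procedure stops and returns the naive estimators. Together with Lemma A.1, this proves Theorem 1. $\square$

### A.4 Proof of Corollary 2

Write $V=V_i(\tau)$. If $V=0$ or $\tau>\varepsilon^{-2}$, then $F(\tau,V)\ge1-\varepsilon^2$, and (4) follows from (3) with $v=0$.

Otherwise put $h=(1+\tau+1/V)^{-1}$, and let $v_j=h/V$ on the $V$ neighbors. Then $Y_i+u_i(v)-\mu_i$ is the sum of $\sum_jv_j(\mu_j-\mu_i)$ and a convex combination of the $\xi_j$. By (E1)–(E3),
$$\mathcal L(v)\le h^2\tau+(1-h)^2+h^2/V+\delta+2\delta h(1+\sqrt\tau).$$
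The first three terms add up to $1-h=F(\tau,V)$. Since $h(1+\sqrt\tau)\le2$, (3) gives the bound $F(\tau,V)+5\delta+2\varepsilon$, which implies (4).

For (5), note that
$$F(\tau,V)\le\frac{\tau}{1+\tau}+\frac1{(1+\tau)(V+1)}.$$
Assign each mean to one ball of a minimal covering. If a ball receives $n$ tasks, each of them has $V_i(\tau)+1\ge n$. Hence $\sum_i(V_i(\tau)+1)^{-1}\le\mathcal N(\tau)$. $\square$

## B Inner Product Search with a Polynomial Gap

In this section $x_1,\dots,x_n$ (the *rows*) and $z_1,\dots,z_n$ (the *columns*) are arbitrary vectors in the unit ball of $\mathbb R^m$. We fix $\rho\in(0,1/2]$ and $t\ge\max(1,\log2n)$. The notation $\tilde O$ hides fixed powers of $t/\rho$.

We use two facts about matrix multiplication. Square matrices of order $H$ can be multiplied in $H^{\omega+o(1)}$ operations. An $H\times H^{0.3}$ matrix can be multiplied by an $H^{0.3}\times H$ matrix in $H^{2+o(1)}$ operations (Le Gall, 2012).

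**Proposition B.1.** *In each regime there are $a'\in[1,a)$, $c_1\in(0,1]$ and an algorithm running in time $\tilde O(mn^{a'})$ with the following properties. For each $i$ it returns either nothing or an index $j$ with $|\langle x_i,z_j\rangle|\ge c_1\rho^b$. Except with probability $O(n^2e^{-t})$, it returns an index for every $i$ with $\max_j|\langle x_i,z_j\rangle|\ge\rho$.*

We begin with the case in which few pairs are correlated.

**Lemma B.2.** *Fix $A>1$, and call $(i,j)$ heavy if $|\langle x_i,z_j\rangle|\ge\rho':=(\rho/2)^A$. Suppose that each row belongs to at most $\Gamma$ heavy pairs, where $1\le\Gamma\le6tn^{1/3}$. Except with probability $O(n^2e^{-t})$, all pairs with $|\langle x_i,z_j\rangle|\ge\rho$ can be listed in time $\tilde O(m(\Gamma n^{4/3}+n^{f}))$, for any fixed*
$$f>\min\Big(2-\frac{1-1/A}4,\ \frac{2\omega}3+\frac2{3A}\Big).$$

*Proof.* Call the pairs to be listed *targets*.

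*Step 1: removing dense columns.* Compare $\lceil tn^{1/3}\rceil$ uniformly random rows with all columns, and mark the columns that occur in a heavy pair. A column with at least $n^{2/3}$ heavy pairs stays unmarked with probability at most $e^{-t}$. At most $\Gamma\lceil tn^{1/3}\rceil$ columns are marked. Compare these with all rows, list their targets, and replace them by zero. This costs $\tilde O(m\Gamma n^{4/3})$. Every column now has fewer than $n^{2/3}$ heavy pairs.

*Step 2: amplification.* Add one coordinate for the rows and another for the columns, so that all vectors have norm one and the row-column inner products are unchanged. For a standard Gaussian vector $U$,
$$q_{ij}:=\mathbb E\big[\operatorname{sign}\langle U,x_i\rangle\operatorname{sign}\langle U,z_j\rangle\big]=\tfrac2\pi\arcsin\langle x_i,z_j\rangle .$$
Thus $|q_{ij}|\ge\rho/2$ for targets, and $|q_{ij}|\le\rho'$ for pairs that are not heavy.

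Let $\theta\in\{1/8,1/3\}$. Let $p$ be the least positive integer with $\beta:=(\rho')^p\le n^{-\theta/2}$, and put $r=\lceil8t\beta^{-2}\rceil$. Then $p=O(t)$ and $n^\theta\le r=\tilde O(n^\theta)$.

Define a random map $\Phi$ into $\mathbb R^r$ whose coordinates are independent copies of
$$x\mapsto r^{-1/2}\prod_{l\le p}\operatorname{sign}\langle U_l,x\rangle ,$$
with independent standard Gaussian $U_l$. By Hoeffding's inequality, $|\langle\Phi(x_i),\Phi(z_j)\rangle-q_{ij}^p|\le\beta/2$ for all pairs, except with probability $2n^2e^{-t}$. Consequently $P_{ij}:=\langle\Phi(x_i),\Phi(z_j)\rangle^2$ satisfies
$$P_{ij}\ge\beta^{2/A}/4\ \text{ for targets},\qquad P_{ij}\le3\beta^2\ \text{ for pairs that are not heavy}.\tag{8}$$

*Step 3: compression and decoding.* Put $G=n^{\theta(1-1/A)}\le n^{1/3}$ and $H=\lceil C_0tn/G\rceil$, where $C_0$ is a large absolute constant. Note that $\beta^2G\le\beta^{2/A}$.

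Assign each row independently and uniformly to one of $H$ groups, and likewise each column. A row group and a column group form a *block*. Draw independent uniform signs $\varsigma_i,\varsigma'_j$. For every block and every binary digit of $i$ or of $j$, compute the sum of $\varsigma_i\varsigma'_jP_{ij}$ over the pairs of the block in which that digit equals $1$. There are at most $3t$ digits.

Read a digit as $1$ exactly when its sum has absolute value at least $\beta^{2/A}/8$. This produces one candidate pair per block, which we check directly.

Fix a target. The expected number of other heavy pairs in its block is at most
$$\Gamma/H+n^{2/3}/H+n\Gamma/H^2\le13/C_0 .$$
The products $\varsigma_i\varsigma_j'$ are orthonormal. By (8), the contribution of the non-heavy pairs to any one sum of this block therefore has second moment at most
$$9\beta^4(2n/H+n^2/H^2)\le27\beta^4G^2/(C_0t)\le27\beta^{4/A}/(C_0t).$$

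Apply Chebyshev's inequality and a union bound over the digits. With probability $1-O(1/C_0)\ge1/2$, the target is the only heavy pair of its block and all these contributions are smaller than $\beta^{2/A}/8$ in absolute value. By (8), the target is then decoded correctly. We repeat Step 3 independently $\lceil2t\rceil$ times.

*Step 4: cost.* Evaluating $\Phi$ costs $\tilde O(mn^{1+\theta})$, and checking the candidates costs $\tilde O(mH^2)$. Each sum in Step 3 has the form
$$\Big\langle\sum_i\varsigma_i\Phi(x_i)\Phi(x_i)^\top,\ \sum_j\varsigma'_j\Phi(z_j)\Phi(z_j)^\top\Big\rangle .$$
For each digit we thus form $2H$ matrices of order $r$, and then multiply an $H\times r^2$ matrix by an $r^2\times H$ matrix.

If $\theta=1/8$, forming the matrices directly costs $\tilde O(n^{5/4})$. Since $r^2=\tilde O(H^{2/7})$, the product costs $\tilde O(H^{2+o(1)})$. Here $H^2=\tilde O(n^{2-(1-1/A)/4})$.

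If $\theta=1/3$, then $H=\tilde O(n^{2/3+1/(3A)})$. The matrix of a group of size $n'$ is a sum of $\lceil n'/r\rceil$ square products of order $r$, for a total of $O((H+n/r)r^{\omega+o(1)})$. The final product costs $\lceil H/r^2\rceil^2r^{2\omega+o(1)}$. Since $\omega\ge2$, both quantities, and also $H^2$, are $\tilde O(n^{2\omega/3+2/(3A)+o(1)})$. $\square$

*Proof of Proposition B.1.* Fix $A>1$ and an integer $S\ge3$. Define thresholds by $\rho_{S-1}=\rho$ and $\rho_{s-1}=(\rho_s/2)^A$. Then $\rho_0=c_1\rho^{A^{S-1}}$ for a constant $c_1\in(0,1]$. Let $n_s(i)$ be the number of $j$ with $|\langle x_i,z_j\rangle|\ge\rho_s$.

At stage $s=0,\dots,S-1$, sample each column independently with probability $\min(1,tn^{(s+1)/S-1})$. List all pairs of an unanswered row and a sampled column with $|\langle x_i,z_j\rangle|\ge\rho_s$, and answer the rows that occur.

A row with $n_s(i)\ge n^{1-(s+1)/S}$ misses all of these columns with probability at most $e^{-t}$. We may therefore assume that
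$$\text{every row unanswered after stage }s\text{ has }n_s(i)<n^{1-(s+1)/S}.\tag{9}$$
For $s=S-1$ this is the required guarantee.

It remains to carry out the listing. Put $\Gamma=6tn^{1/S}$. By the Chernoff bound, except with probability $e^{-t}$, stage $0$ samples at most $\Gamma$ columns, and we compare directly.

At stage $s\ge1$, apply (9) for stage $s-1$. Each unanswered row has on average at most $tn^{1/S}$ sampled columns with $|\langle x_i,z_j\rangle|\ge\rho_{s-1}$. It has at most $\Gamma$ of them except with probability $e^{-t}$. After zeroing the other rows and columns, Lemma B.2 applies with threshold $\rho_s$. The total time is $\tilde O(m(n^{4/3+1/S}+n^f))$.

For regime (I), take $S=3$ and $A=\sqrt{1+\eta}$. By concavity, $1-1/A\ge(1-2^{-1/2})\eta$, so $a'=2-\eta/14$ is admissible. For regime (II), take $S=A=\lceil3/\eta\rceil$ and $a'=2\omega/3+\eta/3$. In both cases $A^{S-1}=b$. $\square$

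## C Results in the Gaussian and Kernel Settings

### C.1 Proof of Proposition 3

Let $\bar\sigma=1$ and $t=\log(6B^3/\alpha)\le d$. The standard chi-squared bound gives
$$\big|\|\xi_i\|^2-1\big|\le2\sqrt{t/d}+2t/d\le\delta$$
except with probability $2e^{-t}$.

For any $v$ independent of $\xi_i$, we have $|\langle\xi_i,v\rangle|\le\sqrt{2t/d}\,\|v\|$ except with probability $2e^{-t}$. Apply this with $v=\xi_j$ and with $v=\mu_j-\mu_k$. A union bound over at most $3B^3$ events concludes. $\square$

### C.2 Proof of Proposition 4

*The event in the Hilbert space.* Let $t=\log(10B^3/\alpha)$ and $r^2=t(d_{\rm eff}^{-1}+(N\bar\sigma)^{-1})$. For large $C_1$ we have $r\le1$. Below, $C$ denotes absolute constants.

We use the two-sided concentration inequality of MFB (the corollary in their Appendix F), applied to centered vectors of norm at most $2$. It states that, for $t\geq1$ and except with probability $4e^{-t}$,
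$$\Big|\|\xi_i\|-\sqrt{\operatorname{tr}\Sigma_i/N}\Big|\le C\Big(\sqrt{t\big(\|\Sigma_i\|_{\rm op}/N+\sqrt{\operatorname{tr}\Sigma_i}/N^{3/2}\big)}+t/N\Big).$$
The right side is at most $Cr\bar\sigma$.

Put $Q_i=N^{-2}\sum_l\|\phi(Z^{(i)}_l)-\mu_i\|^2$. Each squared norm is at most $4$ and has variance at most $4N\bar\sigma^2$. Except with probability $2e^{-t}$, Bernstein's inequality gives
$$|Q_i-\operatorname{tr}\Sigma_i/N|\le C(\bar\sigma\sqrt t/N+t/N^2)\le Cr\bar\sigma^2 .$$
Since $\hat s_i^2-\|\xi_i\|^2=\frac N{N-1}(Q_i-\|\xi_i\|^2)$, we obtain (E1) with $Cr$ in place of $\delta$.

For $v$ independent of $\xi_i$, Bernstein's inequality also gives, except with probability $2e^{-t}$,
$$|\langle\xi_i,v\rangle|\le C\big(\sqrt{t\|\Sigma_i\|_{\rm op}/N}+t/N\big)\|v\|\le Cr\bar\sigma\|v\| .$$
This yields (E2) and (E3). For large $C_1$, the event $E(\delta/4)$ thus has probability at least $1-\alpha$.

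*Transfer to the features.* Condition on the data and put $\nu=\delta^3/100$. Let $Y_i',\mu_i'\in\mathbb R^D$ be the empirical and true means of the feature vector. Each inner product among these $2B$ vectors is an average of $D$ i.i.d. variables bounded by $2$. Its expectation is the corresponding inner product in the Hilbert space. By Hoeffding's inequality, with probability $1-\alpha$ all of them are accurate to $\nu\bar\sigma^2$.

Now take $\bar\sigma=1$. Inner products of differences are accurate to $4\nu$. In particular $|(\Delta'_{jk})^2-\Delta_{jk}^2|\le4\nu$ and $1+\Delta_{jk}\le2(1+\Delta'_{jk})$. The primed vectors therefore satisfy $E(\delta)$.

Apply (4) to them at level $\tau+4\nu$. The function $F$ is $1$-Lipschitz in $\tau$ and nonincreasing in $V$. Hence the primed loss is at most $F(\tau,V_i(\tau))+4\nu+3\varepsilon$.

Finally, $\tilde\mu_i-\mu_i$ is a combination of the $Y_j$ and $\mu_i$ whose coefficients have $\ell_1$ norm at most $2+2/\delta\le4/\delta$. The two losses thus differ by at most $16\nu/\delta^2$. Since $4\nu+16\nu/\delta^2\le\varepsilon$, this proves the individual bound. The averaged bound follows as in A.4. $\square$

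## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5

The difficulty is that (6) controls only an average, whereas there is a single planted pair. We make the planted vector look like a typical task.

*Parameters.* Put $m=\lceil2\log_2n\rceil+7$. For an integer $V\ge100$, set
$$d=V^2,\qquad\theta=\frac{\rho}{1+\sqrt{2\log(200nd)}}.$$
We can choose $V=(\rho^{-1}\log n)^{O(1)}$ so that
$$V\ge\log(3nV),\qquad d\ge8\rho^{-2}\log(100n^2),\qquad C(3/V)^c\le\theta^2/(10^5m).$$

*Making the data Gaussian.* This step follows the idea of Ma and Wu (2015). Replace each coordinate $y$ of each $y_j$ by a real number $X$, as follows. Draw $|X|$ as the absolute value of a $\mathrm{Normal}(\theta,1)$ variable. Then draw its sign with conditional mean $y\min(1,\tanh(\theta|X|)/\rho)$.

Suppose that $y$ is a noisy copy of a bit $x$, so that $\mathbb E[y\mid x]=\rho x$. Given $x$ and $|X|\le\rho/\theta$, the sign of $X$ has mean $x\tanh(\theta|X|)$, exactly as under $\mathrm{Normal}(\theta x,1)$. Moreover, $\mathbb P(|X|>\rho/\theta)\le1/(100nd)$.

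Each $y_j$ may be regarded as a noisy copy of a parent $x'_j$, where $x'_{j^*}=x_{i^*}$ and the other parents are fresh uniform vectors. Up to total variation $0.01$, the transformed vectors are then independent $\mathrm{Normal}(\theta x'_j,I_d)$ given the parents. Call the one obtained from $y_{j^*}$ *special*.

*Building clusters.* For each $i$, draw $v_i$ uniformly from $\{V+1,\dots,2V\}$ and generate $v_i$ observations from $\mathrm{Normal}(\theta x_i,I_d)$. Add the $n$ transformed vectors, shuffle uniformly, and run the estimator.

We have $nV\le B\le3nV$, and there are at most $2n$ distinct means. So (6) bounds the averaged loss by $\theta^2d/(10^5m)$.

Cluster $i^*$ has $v_{i^*}+1$ members, including the special one. Replacing this size by $v_{i^*}$ costs $1/V\le0.01$ in total variation. After this replacement, condition on the shuffled sample, its means and its cluster labels. The special observation is then a uniform member of a uniformly chosen one of the $n$ clusters. Any given observation is special with probability at most $1/(nV)\le3/B$.

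By (6) and Markov's inequality, the loss of the special observation is at most $\theta^2d/(100m)$, except with probability $0.11$. Each wrong or zero sign costs at least $\theta^2$. The signs of its estimate therefore agree with $x_{i^*}$ on all but $d/(100m)$ coordinates.

*Recovering the pair.* Choose $m$ distinct coordinates at random. With probability $0.99$ they avoid all the disagreements. With probability $0.99$ the restrictions of $x_1,\dots,x_n$ to them are distinct.

For each $j$, look up by sorting the $x_i$, if any, that matches the signs of the estimate for $y_j$ on these coordinates. This gives at most $n$ candidate pairs, including $(i^*,j^*)$. Return the candidate with the largest $\langle x_i,y_j\rangle$. By Hoeffding's inequality, the planted pair is the only pair with inner product above $\rho d/2$, except with probability $n^2e^{-\rho^2d/8}\le0.01$.

The total failure probability is at most $0.16$, and the time is $n^a(\rho^{-1}\log n)^{O(1)}$. $\square$

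### D.2 Proof of Proposition 6

Let the points be $x_1,\dots,x_B$, with Hamming distances $h_{ij}$, and let $h\in\{0,\dots,m\}$ be the threshold. Put $\delta=\tau m^{-3/2}/100$. By Proposition 3 we can choose $d=O(m^3\log B)$ so that $E(\delta)$ has probability at least $0.9$.

In units where $\bar\sigma=1$, simulate (GI) with $\mu_i=\sqrt{(\zeta-2)/(h+1/2)}\;x_i$, padded with zeros. Then $\Delta_{ij}^2=(\zeta-2)h_{ij}/(h+1/2)\le2m$, and $\Delta_{ij}^2$ differs from $\zeta-2$ by at least $\tau/(6m)$. On $E(\delta)$,
$$\big|\|Y_i-Y_j\|^2-2-\Delta_{ij}^2\big|\le4\delta(2+\Delta_{ij})\le14\delta\sqrt m<\tau/(6m)\qquad(i\ne j).$$
Hence $j\in\mathcal V_i$ if and only if $h_{ij}\le h$.

If there is no such pair, (1) equals $Y_i$ for every $i$. Otherwise some $i$ gives total weight at least $1/4$ to other tasks. Each of these has $\Delta_{ij}\le1$, and so $\langle\xi_i,Y_j-Y_i\rangle\le-(1-4\delta)$. The estimate is then at distance at least $(1-4\delta)/(4\sqrt{1+\delta})>1/5$ from $Y_i$. An approximation within $1/10$ distinguishes the two cases. $\square$

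### D.3 Proof of Theorem 7

We hide a block structure in the kernel matrix, as Cesa-Bianchi et al. (2015) do for supervised learning.

The embeddings of the integers are orthonormal. Take $\mathcal N$ disjoint blocks of $2N$ integers. Let task $i$ be uniform on block $c_i$, where the labels $c_i$ are i.i.d. uniform. Then $\operatorname{tr}\Sigma_i=1-\frac1{2N}$ and $\|\Sigma_i\|_{\rm op}=\frac1{2N}$, as required. A sample point is determined by its label and its position within the block, and the positions are independent of the labels.

Fix $i$. Condition on all positions, on all labels other than $c_i$, and on the randomness of the procedure. Consider the *fictitious run* in which every evaluation between bag $i$ and another bag returns $0$. Let $\mathcal F$ be the set of labels of the other bags involved in the first $\lfloor\mathcal N/4\rfloor$ such evaluations.

Let $Q_i$ be the number of such evaluations in the true run. If $c_i\notin\mathcal F$ and $Q_i\le\mathcal N/4$, the two runs receive the same answers. They then return the same coefficients for $\hat\mu_i$.

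Let $f_z$ be the total coefficient that the fictitious run assigns to the integer $z$ through the bags other than $i$. Let $U_c$ consist of the integers of block $c$ whose position does not occur in bag $i$, so that $|U_c|\ge N$. If $c_i=c$ and the runs agree, the loss of task $i$ is at least
$$e(c)=\sum_{z\in U_c}\Big(f_z-\frac1{2N}\Big)^2+\sum_{c'\ne c}\sum_{z\in U_{c'}}f_z^2 .$$

Since $(f-\frac1{2N})^2+f^2\ge\frac1{8N^2}$ for all real $f$, we have $e(c)+e(c')\ge\frac1{4N}$ whenever $c\ne c'$. Thus $e(c)\ge\frac1{8N}\ge\bar\sigma^2/8$ for all labels but at most one. As $c_i$ is uniform, Markov's inequality gives
$$\mathbb P\big(\|\hat\mu_i-\mu_i\|^2\ge\bar\sigma^2/8\big)\ge1-\frac14-\frac1{\mathcal N}-\frac{4\,\mathbb EQ_i}{\mathcal N}.$$

Finally, $\sum_iQ_i\le B\mathcal N/32$, so the right side averages to at least $1/2$ over $i$. Some fixed choice of labels therefore satisfies the claim. $\square$
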